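# ONE CELL OR TWO: SHARP LIMITS OF ORTHOGONAL RECURRENT NETWORKS ON THE ADDITION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal Recurrent Neural Networks (RNN) were designed to carry information over long sequences, yet a single orthogonal cell is reported to fail on long instances of the addition problem. A second cell or a scalar gate repairs the failure, and this has been attributed to representation capacity. We show that capacity is sufficient: six neurons in one cell solve the problem exactly at every length. We then prove that the architectures differ in how finely their weights must be tuned. Our main tool is a forgetting theorem for nonlinear orthogonal cells of any width, whose rate is set by the distance to uncontrollability. It implies that almost every single cell needs a readout exponentially large in the length $T$ to beat the trivial baseline. With bounded width and readout, the largest weight error that one ungated cell can tolerate has order exactly $T^{-1/2}$. In contrast, a two-cell network with fourteen neurons has error $O(\delta)$ under every weight perturbation of size $\delta$, at all lengths at once. One cell recovers a constant tolerance precisely when its gate $\alpha$ is of order $1/T$ or smaller. Finally, for $k$ summands we determine the optimal gain of one cell at every width of at least three. It is $\Theta(1+\sqrt{\alpha k})$, whereas two cells need only constant weights.

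## 1 INTRODUCTION

Recurrent models of speech, text and sensor data must keep a few relevant inputs while ignoring many others. Hochreiter & Schmidhuber (1997) introduced the addition problem to test this ability. They argued informally that one set of input weights cannot both admit signals and reject noise. Orthogonal and unitary RNNs (Arjovsky et al., 2016) prevent exponentially exploding gradients, but they have a poor record on long instances of this task (Rusch & Mishra, 2020). Taylor-Melanson et al. (2021) needed two stacked cells. The SGORNN paper (Anonymous, n.d.) reached length 5000 with one cell by adding the scalar gates of FastRNN (Kusupati et al., 2019), and credited an increase in representation capacity.

Existing theory does not separate these architectures. Contractive RNNs forget (Miller & Hardt, 2019), and orthogonal ReLU networks can simulate them (Emami et al., 2019), but orthogonal cells need not be contractive. Noise injected into every unit destroys memory (Maass & Sontag, 1999), whereas the addition problem has noise in one input coordinate. Work on the curse of memory ties long memory to parameter sensitivity, mainly for linear recurrences (Zucchet & Orvieto, 2024) or under unconstrained perturbations of the recurrent matrix (Wang et al., 2024). An orthogonal constraint excludes exactly those perturbations that move eigenvalues off the unit circle. Lizaire et al. (2026) show that depth improves memory at a given hidden size, which is a question of capacity.

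The closest work is that of Henaff et al. (2016). They solve the addition problem explicitly in a model with a nonlinear input layer and a linear recurrence, and they propose reading out the norms of pairs of hidden units. Our robust constructions use this readout. To our knowledge, no earlier lower bound addresses the addition problem for general nonlinear orthogonal cells.

In this paper, we show that one cell can store a number for $T$ steps only in a mode that is almost disconnected from the noisy input. This forces its weights to lie within $O((\alpha T)^{-1/2})$ of a set of measure zero. Two cells have no such restriction. They can store real numbers forever, and a small error in their weights never accumulates. In summary, we prove a depth separation on the standard benchmark, determine its exact order in $T$, and identify how small a scalar gate must be to replace the second cell.

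Section 2 defines the model and states the forgetting theorem. Section 3 gives the results on the addition problem, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 MEMORY OF AN ORTHOGONAL CELL

A *cell* of width $h$ computes

$$\mathbf h_t=\alpha\,\sigma(\mathbf W\mathbf x_t+\mathbf U\mathbf h_{t-1}+\mathbf b)+\beta\,\mathbf h_{t-1},\tag{1}$$

where $\mathbf U$ is orthogonal, $0<\alpha\le1$, $0\le\beta\le1-\alpha$, and $\mathbf h_0$ is any fixed vector. This includes the SGORNN constraint $\beta\le1-2\alpha$. The cell is *ungated* if $\alpha=1$. In a stack, the second cell takes the current state of the first as its input.

The output is $\psi(\mathbf h_T)$, where $\mathbf h_T$ is the final state of the last cell and the *head* $\psi$ is any $\Lambda$-Lipschitz function. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants.

Our constructions use ReLU. Our lower bounds need only that $\sigma$ is firmly nonexpansive:

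$$\|\sigma(\mathbf a)-\sigma(\mathbf a')\|^2+\|\mathbf a-\mathbf a'-\sigma(\mathbf a)+\sigma(\mathbf a')\|^2\le\|\mathbf a-\mathbf a'\|^2.\tag{2}$$

Every coordinatewise, nondecreasing, 1-Lipschitz activation satisfies Equation 2, including ReLU, leaky ReLU and tanh. We never assume that the states are bounded.

### 2.1 Distance to Uncontrollability

For $\mathbf w\ne\mathbf 0$, put $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$ and

$$\mu(\mathbf U,\mathbf w)^2=\min_{z\in\mathbb C,\ \mathbf v\in\mathbb C^h,\ \|\mathbf v\|=1}\Big(\|(\mathbf U-z\mathbf I)\mathbf v\|^2+|\hat{\mathbf w}^\top\mathbf v|^2\Big).\tag{3}$$

Since $\mathbf U$ is normal, $\mu$ is the distance to uncontrollability of linear control theory (Eising, 1984). It lies in $[0,1]$, and it vanishes exactly when an eigenvector of $\mathbf U$ is orthogonal to $\mathbf w$. Thus $\mu>0$ for almost every $\mathbf w$ whenever $\mathbf U$ has distinct eigenvalues, as almost every orthogonal matrix does.

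### 2.2 Forgetting Bound

This linear quantity controls the memory of the nonlinear cell.

**Theorem 1** *Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$, and let $\mathbf b_1,\dots,\mathbf b_N$ be arbitrary vectors. Run*

$$\mathbf h_t=\alpha\,\sigma(\mathbf U\mathbf h_{t-1}+u_t\mathbf w+\mathbf b_t)+\beta\,\mathbf h_{t-1},$$

*and put $\mu=\mu(\mathbf U,\mathbf w)$. Let $\psi$ be $\Lambda$-Lipschitz with $|\psi|\le B$, and define $\Psi_N(\mathbf h_0)=\mathbb E\,\psi(\mathbf h_N)$. Then for every $\kappa\in(0,1]$,*

$$\operatorname{Lip}(\Psi_N)\le\frac{3B}{\|\mathbf w\|}\sqrt{\frac\kappa\alpha}+2\Lambda\exp\Big(-\frac{\kappa\alpha\mu^2N}{50}\Big).\tag{4}$$

The left side measures the effect of a stored state on the expected output $N$ steps later. The first term on the right accounts for memory that is masked by noise, and the second for memory that is contracted away. Together they limit the memory to a time scale of $1/(\alpha\mu^2)$, with constants independent of the width, the biases and the activation. Because the $\mathbf b_t$ are arbitrary, the theorem applies by conditioning to any input stream with independent uniform noise in one direction.

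The proof is in Appendix A.1. It cancels a change of the state by changing the later noise, following the method of Hairer & Mattingly (2006). The main step is a feedback rule that succeeds for every sequence of activation patterns.

## 3 ADDITION PROBLEM

Let $T$ be even and $\mathbf x_t=(u_t,c_t)^\top$, with the $u_t$ independent and uniform on $[0,1]$. The marker $c_t$ equals 1 at two independently chosen uniform positions $i\le T/2<j$, and 0 elsewhere. The target is $y=u_i+u_j$. Predicting its mean gives a mean squared error (MSE) of $1/6$. We use three definitions.

- A network has **advantage** $\varepsilon\in(0,1)$ if its MSE is at most $(1-\varepsilon)/6$.
- The **gain** of a one-cell network is $\Gamma=\alpha\Lambda\|\mathbf w\|$, where $\mathbf w$ is the column of $\mathbf W$ that multiplies $u_t$. It bounds the derivative of the output in each $u_t$. The corresponding derivatives of the target are 0 or 1.
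- For $\delta\le1$, a **$\delta$-perturbation** changes every $\mathbf U$, $\mathbf W$ and $\mathbf b$ by at most $\delta$ in norm, keeping each $\mathbf U$ orthogonal. Gates, initial states and head stay fixed. A network has **tolerance** $\delta$ at advantage $\varepsilon$ if every $\delta$-perturbation has advantage $\varepsilon$.

### 3.1 One Cell Must Be Finely Tuned

A cell with $\mathbf w=\mathbf 0$ has no advantage, so we assume $\mathbf w\neq\mathbf 0$.

**Theorem 2** *If one cell of any width has advantage $\varepsilon$ at length $T$, then*

$$\log\frac{16(1+\Gamma)}{\varepsilon}\ \ge\ c\,\varepsilon^3\,\alpha\,\mu(\mathbf U,\mathbf w)^2\,T.\tag{5}$$

For a fixed gate and almost every $(\mathbf U,\mathbf w)$, the gain must therefore grow exponentially in $T$. The exceptional weights are also rare inside every small ball.

**Corollary 1** *Fix an orthogonal $\mathbf U_0$, a vector $\mathbf w$, a gate $\alpha$ and a gain budget $\Gamma$. Draw $\mathbf K$ uniformly from the skew-symmetric matrices with $\|\mathbf K\|_F\le\delta/2$, and put $\mathbf U=\mathbf U_0(\mathbf I+\mathbf K)(\mathbf I-\mathbf K)^{-1}$, so that $\|\mathbf U-\mathbf U_0\|\le\delta$. Except with probability at most*

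$$\frac{C_\varepsilon h^5}{\delta}\sqrt{\frac{\log(2+\Gamma)}{\alpha T}},$$

*no choice of the remaining parameters and head within the budget has advantage $\varepsilon$. In particular, the tolerance of any one-cell network satisfies*

$$\delta\le C_\varepsilon h^5\sqrt{\frac{\log(2+\Gamma)}{\alpha T}}.\tag{6}$$

Thus retraining the biases, the marker weights and the head cannot repair the damage. The proofs are in Appendices A.2 and A.3.

### 3.2 Matching Constructions

**Theorem 3**

*(a) Two cells. There is a stack of two ungated cells, of widths 6 and 8, such that for $0\le\delta\le c$ every $\delta$-perturbation outputs $u_i+u_j$ with error at most $C\delta$. This holds for every length, all positions $i<j$ and all $u_t\in[0,1]$.*

*(b) One ungated cell. For each $\varepsilon\in(0,1)$ there is a cell of width 18, with weights and head independent of $T$, that has tolerance $c_\varepsilon/\sqrt T$ at advantage $\varepsilon$ for every $T$.*

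*(c) One gated cell. Let $1-2\alpha\le\beta\le1-\alpha$, and let $\mathbf U$ be any orthogonal matrix. There are $\mathbf W$, $\mathbf b$ and an affine head of gain 1 such that, when $\mathbf h_0=\mathbf 0$ and $\delta+\alpha T\le c$, every $\delta$-perturbation has error at most $C(\delta+\alpha T)$ on every input.*

Part (b) shows that the exponent of $T$ in Equation 6 is optimal. Part (c) and Equation 6 show that, at bounded width and gain, a gate of order $1/T$ is the threshold for constant tolerance.

In part (a), the derivatives of the output with respect to $\mathbf U$, $\mathbf W$ and $\mathbf b$ are bounded independently of $T$ wherever they exist at the solution. The derivative with respect to the first summand nevertheless equals 1. The first cell is exactly silent between markers. The second stores each number as the amplitude of an oscillation, and an orthogonal perturbation can make only its phase drift. The proof is in Appendix A.4.

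### 3.3 Representation Capacity

Without perturbations, two summands are easy for one cell, but many summands are not. In the *$k$-summand problem*, the markers are independent Bernoulli variables with mean $p=k/T$, where $1\le k\le T/2$. The target is $y=\sum_tc_tu_t$. The best affine function of the inputs has MSE $V=k(1-p)/12$.

**Theorem 4** *Let $\beta=1-\alpha$.*

*(a) One cell of width 6, with an affine head and gain less than 8, solves the two-summand problem exactly at every length.*

*(b) At every width $h\ge3$, the infimum $\Gamma^*$ of the gains with which one ReLU cell reaches MSE at most $V/4$ on the $k$-summand problem satisfies*

$$\tfrac15\max\{1,\sqrt{\alpha k}\}\le\Gamma^*\le6\max\{1,\sqrt{\alpha k}\}.\tag{7}$$

*The lower bound holds for every $\beta\le1-\alpha$ and every 1-Lipschitz activation.*

*(c) Two ungated cells of widths 2 and 1, with weights in $\{-1,0,1\}$, solve the $k$-summand problem exactly for all $k$ and $T$.*

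This second separation holds for all weights and cannot be avoided by increasing the width. It is proved in Appendix A.5. Table 1 collects the results.

Table 1: Tolerance at sufficiently large fixed width and gain, and the cost of $k$ summands. Different networks attain the two columns.

| Model | Tolerance, two summands | Cost of $k$ summands |
|---|---|---|
| One ungated cell | $\Theta(T^{-1/2})$ | gain $\Theta(\sqrt k)$ |
| One cell, $\beta=1-\alpha$ | $O((\alpha T)^{-1/2})$, and $\Theta(1)$ if $\alpha\le c_\varepsilon/T$ | gain $\Theta(1+\sqrt{\alpha k})$ |
| Two ungated cells | $\Theta(1)$ | constant weights |

## 4 CONCLUSIONS

We have proved a form of the input weight conflict of Hochreiter & Schmidhuber (1997) for orthogonal RNNs. One cell can represent the addition problem at every length, but its solutions require finer tuning as the length grows. A second cell removes this need at all lengths, and a small scalar gate removes it up to lengths of order $1/\alpha$. This ordering agrees with the reported experiments.

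The results describe the set of solutions and do not analyze a training algorithm. Their constants are too large for numerical predictions at $T=5000$. Perturbations range over the full orthogonal group, rather than the smaller parametrization used in the SGORNN experiments. Several constructions use nonzero initial states, and those in Theorem 3(a) and (b) use nonlinear heads. The lower bounds allow both.

It remains open to find the best power of $h$ in Equation 6 and the exact tolerance at intermediate gates. It is also open whether a stack can have robust unbounded memory when its activation is strictly increasing, so that no unit can be silent.

## REFERENCES

Anonymous. SGORNN: Combining scalar gates and orthogonal constraints in recurrent networks. Manuscript under double-blind review, n.d.

M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. *ICML*, 2016.

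S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. *Mathematische Annalen*, 2023.

N. Burq and M. Zworski. Geometric control in the presence of a black box. *Journal of the AMS*, 2004.

J. Demmel. The probability that a numerical analysis problem is difficult. *Mathematics of Computation*, 1988.

R. Eising. Between controllable and uncontrollable. *Systems & Control Letters*, 1984.

M. Emami, M. Sahraee-Ardakan, S. Rangan, and A. K. Fletcher. Input-output equivalence of unitary and contractive RNNs. *NeurIPS*, 2019.

M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Annals of Mathematics*, 2006.

M. Henaff, A. Szlam, and Y. LeCun. Recurrent orthogonal networks and long-memory tasks. *ICML*, 2016.

S. Hochreiter and J. Schmidhuber. Long short-term memory. *Neural Computation*, 1997.

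A. Kusupati, M. Singh, K. Bhatia, A. Kumar, P. Jain, and M. Varma. FastGRNN: A fast, accurate, stable and tiny kilobyte sized gated recurrent neural network. arXiv:1901.02358, 2019.

M. Lizaire, M. Rizvi-Martel, É. Dupuis, and G. Rabusseau. On the role of depth in the expressivity of RNNs. arXiv:2604.02201, 2026.

W. Maass and E. D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 1999.

J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.

T. K. Rusch and S. Mishra. Coupled oscillatory recurrent neural network (coRNN): An accurate and (gradient) stable architecture for learning long time dependencies. arXiv:2010.00951, 2020.

W. Taylor-Melanson, G. MacDonald, and A. Godbout. Volume-preserving recurrent neural networks (VPRNN). *IJCNN*, 2021.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. *ICLR*, 2024.

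N. Zucchet and A. Orvieto. Recurrent neural networks: Vanishing and exploding gradients are not the end of the story. *NeurIPS*, 2024.

## A PROOFS OF THE THEOREMS AND THE COROLLARY

Put $\theta_t=4u_t(1-u_t)\in[0,1]$, so that $\mathbb E\theta_t=2/3$. For any Lipschitz function $g$, integration by parts gives

$$\mathbb E[\theta_t\,g'(u_t)]=8\,\mathbb E[(u_t-\tfrac12)\,g(u_t)].\tag{8}$$

### A.1 Proof of Theorem 1

All states, pre-activations and activations are Lipschitz functions of $(\mathbf h_0,u_1,\dots,u_N)$, and so is $F=\psi(\mathbf h_N)$. By the theorems of Rademacher and Fubini, for almost every $\mathbf h_0$ they are all differentiable for almost every $(u_t)$. Fix such an $\mathbf h_0$ and a unit vector $\boldsymbol\rho_0$, and write $\partial_0$ for the derivative in $\mathbf h_0$ along $\boldsymbol\rho_0$. Dominated convergence gives $\partial_0\Psi_N=\mathbb E\,\partial_0F$. Since $\Psi_N$ is Lipschitz, it suffices to bound this expectation.

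**The feedback rule.** We extend $\boldsymbol\rho_0$ to a direction $(\boldsymbol\rho_0,\eta_1,\dots,\eta_N)$, one coordinate at a time. Let $\boldsymbol\rho_t$ be the derivative of $\mathbf h_t$ along this direction, and define

$$\mathbf y_t=\mathbf U\boldsymbol\rho_{t-1},\qquad s_t=\hat{\mathbf w}^\top\mathbf y_t,\qquad\eta_t=-\frac{\kappa\,\theta_ts_t}{\|\mathbf w\|}.$$

The number $s_t$ depends only on $u_1,\dots,u_{t-1}$. The derivative of the pre-activation is $\mathbf p_t=\mathbf y_t-\kappa\theta_ts_t\hat{\mathbf w}$. Write $\mathbf q_t$ for the derivative of the activation, so that $\boldsymbol\rho_t=\beta\boldsymbol\rho_{t-1}+\alpha\mathbf q_t$.

Since $\kappa\theta_t\le1$, we have $\|\mathbf p_t\|^2\le\|\boldsymbol\rho_{t-1}\|^2-\kappa\theta_ts_t^2$. Difference quotients in Equation 2 give $\|\mathbf q_t\|^2\le\|\mathbf p_t\|^2-\|\mathbf p_t-\mathbf q_t\|^2$. Convexity and $\alpha+\beta\le1$ then give

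$$\|\boldsymbol\rho_t\|^2\le\|\boldsymbol\rho_{t-1}\|^2-\alpha d_t,\qquad d_t=\kappa\theta_ts_t^2+\|\mathbf p_t-\mathbf q_t\|^2.\tag{9}$$

In particular, $e_t=\mathbb E\|\boldsymbol\rho_t\|^2$ is nonincreasing, with $e_0=1$. Put $\mathbf r_t=\mathbf q_t-\mathbf y_t$. Then

$$\mathbf y_{t+1}=\beta\mathbf y_t+\alpha\mathbf U(\mathbf y_t+\mathbf r_t),\qquad\|\mathbf r_t\|^2\le2d_t,\qquad\mathbb Es_t^2\le\frac3{2\kappa}\mathbb Ed_t.\tag{10}$$

The last inequality uses the independence of $\theta_t$ and $s_t$. Thus the loss $d_t$ bounds both the departure from the linear recurrence and the overlap with $\mathbf w$.

**Lemma 1** $e_N\le2\exp(-\kappa\alpha\mu^2N/25)$.

*Proof.* We use a cutoff and Parseval's identity, as in the passage from resolvent estimates to observability (Burq & Zworski, 2004). Assume $\mu>0$.

Let $(\mathbf Y_t)_{t\in\mathbb Z}$ be finitely supported. For $|\zeta|=1$, apply Equation 3 to the vector $\sum_t\mathbf Y_t\zeta^{-t}$ with $z=(\zeta-\beta)/\alpha$. Integrating over $\zeta$ gives

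$$\mu^2\sum_t\|\mathbf Y_t\|^2\le\sum_t\Big\|\frac{\mathbf Y_{t+1}-\beta\mathbf Y_t}{\alpha}-\mathbf U\mathbf Y_t\Big\|^2+\sum_t(\hat{\mathbf w}^\top\mathbf Y_t)^2.\tag{11}$$

Let $L=\lceil16/(\kappa\alpha\mu^2)\rceil$, and take $n\ge0$ with $n+L\le N$. Put $\chi_t=\sin(\pi t/L)$ for $0\le t\le L$. Then

$$\sum_{t=0}^L\chi_t^2=\frac L2,\qquad\sum_{t=0}^{L-1}(\chi_{t+1}-\chi_t)^2=2L\sin^2\frac{\pi}{2L}\le\frac5L.$$

Set $\mathbf Y_t=\chi_t\mathbf y_{n+t}$ for $0<t<L$, and $\mathbf Y_t=\mathbf 0$ otherwise. By Equation 10, for $0\le t<L$,

$$\frac{\mathbf Y_{t+1}-\beta\mathbf Y_t}{\alpha}-\mathbf U\mathbf Y_t=\frac{\chi_{t+1}-\chi_t}{\alpha}\,\mathbf y_{n+t+1}+\chi_t\mathbf U\mathbf r_{n+t}.$$

Take expectations in Equation 11 and use Equations 9 and 10. Since $4+3/(2\kappa)\le6/\kappa$, we obtain

$$\frac{\mu^2L}{2}\,e_{n+L}\le\frac{10}{\alpha^2L}\,e_n+\frac6{\kappa\alpha}\,(e_n-e_{n+L}).$$

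Suppose $e_{n+L}>e_n/2$. Then the left side exceeds $4e_n/(\kappa\alpha)$, while the right side is at most $(10/16+3)\,e_n/(\kappa\alpha)$. This is a contradiction, so $e_{n+L}\le e_n/2$. Hence $e_N\le2^{-\lfloor N/L\rfloor}$, and the lemma follows from $L\le17/(\kappa\alpha\mu^2)$. ■

**The cost of the feedback.** The derivative of $F$ along our direction satisfies

$$\Big|\partial_0F+\sum_t\eta_t\,\partial_{u_t}F\Big|\le\Lambda\|\boldsymbol\rho_N\|.$$

Apply Equation 8 to each $u_t$ with the other variables fixed. Since $s_t$ does not depend on $u_t$,

$$\mathbb E\sum_t\eta_t\,\partial_{u_t}F=-\mathbb E[FM],\qquad M=\frac{8\kappa}{\|\mathbf w\|}\sum_ts_t\,(u_t-\tfrac12).$$

The terms of $M$ are martingale differences. Equation 9 gives $\sum_t\mathbb Ed_t\le1/\alpha$, so Equation 10 yields

$$\mathbb EM^2=\frac{16\kappa^2}{3\|\mathbf w\|^2}\sum_t\mathbb Es_t^2\le\frac{8\kappa}{\alpha\|\mathbf w\|^2}.$$

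Therefore $|\mathbb E\,\partial_0F|\le B\sqrt{8\kappa/\alpha}/\|\mathbf w\|+\Lambda\sqrt{e_N}$. Lemma 1 completes the proof. ■

### A.2 Proof of Theorem 2

Clipping the head to $[0,2]$ increases neither its error nor its Lipschitz constant. We can then apply Theorem 1 to $\psi-1$ with $B=1$.

Let $F$ be the output. Condition on $i,j$, and take $l\in\{i,j\}$. The state $\mathbf h_l$ is $\alpha\|\mathbf w\|$-Lipschitz in $u_l$. Hence $\mathbb E[F\mid u_1,\dots,u_l]$ is Lipschitz in $u_l$ with constant

$$\gamma_l=3\sqrt\kappa+2\Gamma\exp\big(-\kappa\alpha\mu^2(T-l)/50\big).$$

Equation 8 gives $|\operatorname{Cov}(F,u_l)|\le\gamma_l/12$. The two variables $\sqrt{12}(u_l-\frac12)$ are orthonormal, so Bessel's inequality gives

$$\mathbb E[(F-y)^2\mid i,j]\ge\frac1{12}\sum_{l\in\{i,j\}}\big(1-12\operatorname{Cov}(F,u_l)\big)^2\ge\frac{1-\min(\gamma_i,1)-\min(\gamma_j,1)}6.$$

Choose $\kappa=(\varepsilon/24)^2$, and suppose Equation 5 fails with $c=1/230400$. Then $\varepsilon T\ge8$, and $\gamma_l<\varepsilon/4$ whenever $T-l\ge\varepsilon T/8$. This condition always holds for $i$. It fails for $j$ with probability at most $2\lceil\varepsilon T/8\rceil/T\le\varepsilon/2$. Averaging over $i,j$ gives an MSE greater than $(1-\varepsilon)/6$, a contradiction. ■

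### A.3 Details of Corollary 1

By Theorem 2, advantage $\varepsilon$ forces $\mu\le C_\varepsilon\sqrt{\log(2+\Gamma)/(\alpha T)}$. Both claims therefore follow from the next lemma.

**Lemma 2** *For the random matrix of Corollary 1 and every $\tau>0$, we have $\Pr[\mu(\mathbf U,\mathbf w)\le\tau]\le Ch^5\tau/\delta$.*

We follow the approach of Demmel (1988) to condition numbers, using the following case of the tube bound of Basu & Lerario (2023). Let $\mathcal Z\subset\mathbb R^n$ be the zero set of a nonzero polynomial of degree at most $d$. A uniform point in any ball of radius $R$ lies within distance $r$ of $\mathcal Z$ with probability at most

$$16\,\frac{ndr}R\Big(1+\frac{(4d+1)r}R\Big)^{n-1}.$$

Treating $ndr\ge R$ separately shows that this probability is at most $Cndr/R$.

*Proof.* We may assume that $\tau$ is smaller than an absolute constant. We may also assume $h\ge2$, because $\mu=1$ when $h=1$. Let

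$$P(\mathbf U)=\det[\mathbf w,\mathbf U\mathbf w,\dots,\mathbf U^{h-1}\mathbf w].$$

On each component of the orthogonal group, $P$ is analytic and not identically zero. Indeed, it is nonzero at any signed cyclic shift of an orthonormal basis containing $\hat{\mathbf w}$. Substituting $\mathbf U_0(\mathbf I+\mathbf K)\operatorname{adj}(\mathbf I-\mathbf K)$ into $P$ thus gives a nonzero polynomial in the skew-symmetric matrix $\mathbf K$. It has degree at most $h^3$ and at most $h^2$ variables. It suffices to show that $\mu\le\tau$ places $\mathbf K$ within $O(\tau)$ of its zero set.

Take a minimizer in Equation 3. Project its vector onto $\mathbf w^\perp$, and normalize the vector and $z$. We obtain $|z|=1$ and a unit $\mathbf v\perp\mathbf w$ with $\mathbf U\mathbf v=z\mathbf v+O(\tau)$. After multiplying $\mathbf v$ by a phase, its real and imaginary parts $\mathbf v_1,\mathbf v_2$ are orthogonal and $\|\mathbf v_1\|\ge\|\mathbf v_2\|$.

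If $\|\mathbf v_2\|\ge1/2$, let $E$ be their span. Otherwise $\mathbf v^\top\mathbf v\ge1/2$, and

$$\mathbf v^\top\mathbf v=(\mathbf U\mathbf v)^\top(\mathbf U\mathbf v)=z^2\,\mathbf v^\top\mathbf v+O(\tau)$$

shows that $z=\pm1+O(\tau)$. In this case let $E$ be the span of $\mathbf v_1$.

In both cases $E\subset\mathbf w^\perp$, and the principal angles between $\mathbf UE$ and $E$ are $O(\tau)$. At most two plane rotations through these angles carry $\mathbf UE$ to $E$. Composing them with $\mathbf U$ gives an orthogonal $\mathbf U'$ that preserves $E$, with $\|\mathbf U'-\mathbf U\|_F=O(\tau)$. It also preserves $E^\perp$, which contains $\mathbf w$, so $P(\mathbf U')=0$.

Finally, $\|\mathbf U_0^\top\mathbf U'-\mathbf I\|\le3/2$. The Cayley parameter $\mathbf K'=\mathbf I-2(\mathbf I+\mathbf U_0^\top\mathbf U')^{-1}$ therefore exists and is a zero of our polynomial. The resolvent identity gives $\|\mathbf K'-\mathbf K\|_F=O(\tau)$. ■

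### A.4 Proof of Theorem 3

We identify a pair of neurons with one complex coordinate, and write $\iota=\sqrt{-1}$. A unitary matrix is then a real orthogonal matrix. The vector $\mathbf 1$ has every real coordinate equal to 1. Using permanently inactive units to make a recurrence orthogonal is an idea of Emami et al. (2019).

Let $\mathcal M$ be the complex span of at most four orthonormal vectors $\mathbf f_1,\mathbf f_2,\dots$. Let $\mathbf U$ be unitary with $\mathbf U\mathbf f_l=e^{\iota\pi l/5}\mathbf f_l$. A *phase map* is a complex linear map of $\mathcal M$ that multiplies each $\mathbf f_l$ by a number of modulus 1.

**Lemma 3** *Let $\mathbf D$ be an orthogonal projection that fixes $\mathcal M$ pointwise, with $\mathbf D\mathbf U$ nilpotent on $\mathcal M^\perp$. Let $\tilde{\mathbf U}$ be real orthogonal with $\|\tilde{\mathbf U}-\mathbf U\|\le\delta$ for sufficiently small $\delta$, and put $\mathbf G=\mathbf D\tilde{\mathbf U}$. For every $n$, we have $\|\sum_{r<n}\mathbf G^r\|=O(1)$, and the restriction of $\mathbf G^n$ to $\mathcal M$ is within $O(\delta+n\delta^2)$ of a phase map. If $\mathbf D=\mathbf I$, it is within $O(\delta)$. The constants depend only on $\mathbf U$ and $\mathbf D$.*

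*Proof.* As a real matrix, $\mathbf D\mathbf U$ has the simple eigenvalues $e^{\pm\iota\pi l/5}$, and its other eigenvalues are zero. Hence $(\mathbf I-\mathbf G)^{-1}$ is bounded. Together with $\|\mathbf G\|\le1$, this proves the first claim.

In the complexification of the real state space, let $\boldsymbol\phi$ be a unit eigenvector of $\mathbf D\mathbf U$ for $e^{\iota\pi l/5}$. Since the eigenvalue is simple, $\mathbf G$ has a unit eigenvector $\tilde{\boldsymbol\phi}=\boldsymbol\phi+O(\delta)$, with some eigenvalue $\omega$. Because $\|\mathbf G\|\le1$, we have $\mathbf G^n\boldsymbol\phi=\omega^n\boldsymbol\phi+O(\delta)$ uniformly in $n$. Moreover,

$$1-|\omega|^2=\|(\mathbf I-\mathbf D)\tilde{\mathbf U}\tilde{\boldsymbol\phi}\|^2=O(\delta^2),$$

and this quantity vanishes if $\mathbf D=\mathbf I$. Taking real and imaginary parts shows that $\mathbf G^n$ acts on the plane $\mathbb C\mathbf f_l$ as a rotation, up to the stated error. ■

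**Part (a).** The first cell has three blocks of two neurons, all initially zero:

$$\mathbf g_t=\sigma\Big(\mathbf g''_{t-1}+\begin{pmatrix}2c_t-1\\u_t+3c_t-2\end{pmatrix}\Big),\qquad\mathbf g'_t=\sigma(\mathbf g_{t-1}-\tfrac12\mathbf 1),\qquad\mathbf g''_t=\sigma(\mathbf g'_{t-1}-2\cdot\mathbf 1).$$

Its recurrent matrix is a permutation. With $c_0=u_0=0$, induction gives

$$\mathbf g_t=c_t(1,\,1+u_t)^\top,\qquad\mathbf g'_t=c_{t-1}(\tfrac12,\,\tfrac12+u_{t-1})^\top,\qquad\mathbf g''_t=\mathbf 0.$$

Thus $c_t$, $c_tu_t$, $c_{t-1}$ and $c_{t-1}u_{t-1}$ are linear functions of its current state.

Call the steps $i,i+1,j,j+1$ *busy* and all others *quiet*. At a quiet step, every pre-activation is at most $-1/2$. A perturbation increases the state error by $O(\delta)$ per step, and there are at most four busy steps. By induction, the perturbed state has error $O(\delta)$ at busy steps and is exactly zero at quiet steps.

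The second cell has state space $\mathbb C^4$, with coordinate basis $\mathbf e_1,\dots,\mathbf e_4$. Put

$$\mathbf f_1=\frac{\mathbf e_1+\mathbf e_2}{\sqrt2},\qquad\mathbf f_2=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2},\qquad\mathbf f_3=\mathbf e_3,\qquad\mathbf f_4=\mathbf e_4.$$

These vectors define $\mathbf U$. Let $\mathbf Q$ project onto the complex coordinates 1 and 3. Take $\mathbf h_0=6\cdot\mathbf 1$ and $\mathbf b=\mathbf h_0-\mathbf U\mathbf h_0$. Define

$$\zeta_t=c_t+\iota c_tu_t,\qquad\mathbf d_t=c_t\mathbf Q\mathbf h_0-\zeta_t\mathbf f_4+c_tu_t(\mathbf f_1+\mathbf f_3).$$

Choose the input matrix to deliver $\mathbf U\mathbf d_{t-1}+\zeta_t\mathbf f_4-12c_t\mathbf Q\mathbf 1$, which is a real linear function of the first cell's state. In terms of $\mathbf z_t=\mathbf h_t-\mathbf h_0+\mathbf d_t$, the pre-activation is

$$\mathbf h_0+\mathbf U\mathbf z_{t-1}+\zeta_t\mathbf f_4-12c_t\mathbf Q\mathbf 1.$$

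Suppose $\|\mathbf z_{t-1}\|\le4$. The coordinates selected by $c_t\mathbf Q$ are then at most $-2$, and the others are at least 2. Hence

$$\mathbf z_t=(\mathbf I-c_t\mathbf Q)\mathbf U\mathbf z_{t-1}+c_tu_t(\mathbf f_1+\mathbf f_3).\tag{12}$$

Since $\mathbf z_0=\mathbf 0$, the norm never exceeds $2\sqrt2$, so Equation 12 always holds.

We have $(\mathbf I-\mathbf Q)\mathbf f_1=(\mathbf f_1-\mathbf f_2)/2$ and $(\mathbf I-\mathbf Q)\mathbf f_3=\mathbf 0$. The second marker therefore moves half of the first summand into $\mathbf f_2$ and overwrites the component along $\mathbf f_3$. This gives

$$|\mathbf f_2^*\mathbf z_T|=u_i/2,\qquad|\mathbf f_3^*\mathbf z_T|=u_j,\qquad\mathbf f_4^*\mathbf z_T=0.\tag{13}$$

These identities remain true if any occurrences of $\mathbf U$ in Equation 12 are replaced by phase maps.

The head estimates $\zeta_T$ by $\mathbf f_4^*(\mathbf h_T-\mathbf h_0)=\zeta_T+\mathbf f_4^*\mathbf z_T$. From this estimate it computes $\mathbf d_T$ and $\mathbf z_T$ by real affine maps, and it outputs $2|\mathbf f_2^*\mathbf z_T|+|\mathbf f_3^*\mathbf z_T|$. By Equation 13, the output is $u_i+u_j$.

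Now perturb both cells, keeping the definition of $\mathbf z_t$. While $\|\mathbf z_{t-1}\|\le4$, the second cell has the same activation pattern. At busy steps, Equation 12 holds up to $O(\delta)$. At quiet steps the first cell is exactly silent, so

$$\mathbf z_t=\tilde{\mathbf U}\mathbf z_{t-1}+\boldsymbol\xi$$

for a constant vector $\boldsymbol\xi=O(\delta)$. By Lemma 3 with $\mathbf D=\mathbf I$, a run of quiet steps of any length acts as a phase map up to $O(\delta)$. There are at most three such runs and four busy steps. Induction therefore gives $\|\mathbf z_t\|\le2\sqrt2+O(\delta)\le4$, and Equation 13 holds up to $O(\delta)$. The output has error $O(\delta)$.

**Part (b).** Fix a small $\nu>0$. The state space is an orthogonal sum $\mathcal M\oplus\mathcal N\oplus\mathcal N'$ of three copies of $\mathbb C^3$. The matrix $\mathbf U$ acts on $\mathcal M$ as above and exchanges $\mathcal N$ with $\mathcal N'$. Let $\boldsymbol\Pi$ project onto $\mathcal M$, and let $\mathbf D$ project onto $\mathcal M\oplus\mathcal N$. Then Lemma 3 applies.

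The vectors

$$\mathbf a_1=\tfrac12\mathbf f_1,\qquad\mathbf a_2=\tfrac12(\mathbf f_1+\mathbf f_2),\qquad\mathbf a_3=\sqrt{1-\nu}\,\mathbf f_3$$

have Gram matrix strictly below $\mathbf I$. Hence $\mathcal N$ has a basis $\mathbf n_1,\mathbf n_2,\mathbf n_3$ for which the vectors $\mathbf e_l=\mathbf a_l+\mathbf n_l$ are orthonormal. Extend them to an orthonormal basis of $\mathcal M\oplus\mathcal N$, and append an orthonormal basis of $\mathcal N'$. This basis defines the 18 neurons.

Let $\mathbf Q$ project onto the span of $\mathbf e_1,\mathbf e_2,\mathbf e_3$. It maps $\mathcal N$ bijectively onto that span. We may therefore choose, in this order:

- $\mathbf w\in\mathcal N$ with $\mathbf Q\mathbf w=-\mathbf e_1-\mathbf e_3$, and $R=5+\|\mathbf w\|$;
- $\mathbf o\in\mathcal N$ with $\mathbf Q\mathbf o=-R\,\mathbf Q\mathbf 1$, and $R'=R+\|\mathbf o\|$;
- $\mathbf h_0=R\,\mathbf Q\mathbf 1+R'(\mathbf D-\mathbf Q)\mathbf 1$.

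Set

$$\mathbf W\mathbf x_t=u_t\mathbf w+c_t(\mathbf o-R'\mathbf Q\mathbf 1),\qquad\mathbf b=\mathbf h_0-\mathbf U\mathbf h_0-R'(\mathbf I-\mathbf D)\mathbf 1.$$

For a perturbed cell, put $\mathbf z_t=\mathbf h_t-\mathbf h_0-u_t\mathbf w-c_t\mathbf o$. Its pre-activation is

$$\tilde{\mathbf U}\mathbf z_{t-1}+\boldsymbol\xi_t+\mathbf h_0+\mathbf W\mathbf x_t+\mathbf U(u_{t-1}\mathbf w+c_{t-1}\mathbf o)-R'(\mathbf I-\mathbf D)\mathbf 1,$$

where $\boldsymbol\xi_t$ is a fixed affine function of $(\mathbf x_t,\mathbf x_{t-1})$ with coefficients $O_\nu(\delta)$. The last two terms lie in $\mathcal N'$. If $\|\mathbf z_{t-1}\|\le4$, the choices of $R$ and $R'$ make exactly the neurons selected by $\mathbf D-c_t\mathbf Q$ active, with margin $1-O_\nu(\delta)$. Since $\mathbf Q(\mathbf h_0+\mathbf o)=\mathbf 0$, we obtain

$$\mathbf z_t=(\mathbf D-c_t\mathbf Q)(\tilde{\mathbf U}\mathbf z_{t-1}+\boldsymbol\xi_t)+c_tu_t(\mathbf e_1+\mathbf e_3).\tag{14}$$

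When $\delta=0$, the memory $\mathbf m_t=\boldsymbol\Pi\mathbf z_t=\boldsymbol\Pi(\mathbf h_t-\mathbf h_0)$ obeys

$$\mathbf m_t=\Big(\mathbf I-c_t\sum_l\mathbf a_l\mathbf a_l^*\Big)\mathbf U\mathbf m_{t-1}+c_tu_t(\mathbf a_1+\mathbf a_3).\tag{15}$$

It follows that $8|\mathbf f_2^*\mathbf m_T|=u_i$, and that $|\mathbf f_3^*\mathbf m_T|/\sqrt{1-\nu}$ is within $\nu$ of $u_j$. Both facts survive replacing occurrences of $\mathbf U$ by phase maps. The head adds these two quantities and clips the sum to $[0,2]$.

For $\delta>0$, condition on $i,j$ and study the process defined by Equation 14. It agrees with the cell until its norm exceeds 4. On a run of unmarked steps after $s\in\{0,i,j\}$,

$$\mathbf z_t=\mathbf G^{t-s}\mathbf z_s+\sum_{r=s+1}^t\mathbf G^{t-r}\mathbf D\boldsymbol\xi_r.$$

The term $r=s+1$ is $O_\nu(\delta)$. For the remaining terms, write

$$\mathbf D\boldsymbol\xi_r=\bar{\boldsymbol\xi}+\boldsymbol\xi'(u_r-\tfrac12)+\boldsymbol\xi''(u_{r-1}-\tfrac12).$$

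The constant part contributes $O_\nu(\delta)$ by Lemma 3. The contribution $\mathbf S_t$ of the second part satisfies $\mathbf S_t=\mathbf G\mathbf S_{t-1}+\boldsymbol\xi'(u_t-\frac12)$. Because $\|\mathbf G\|\le1$, the process $\|\mathbf S_t\|^2+(T-t)\|\boldsymbol\xi'\|^2$ is a nonnegative supermartingale. The maximal inequality gives

$$\Pr\big[\max_t\|\mathbf S_t\|\ge\nu\big]\le T\|\boldsymbol\xi'\|^2/\nu^2.$$

The same argument, shifted by one step, applies to the third part.

Take $\delta\le c_\nu/\sqrt T$ with $c_\nu$ small enough. With probability at least $1-\nu^2$, all six of these sums stay below $\nu$. On that event $\|\mathbf z_t\|\le2\sqrt2+O(\nu)\le4$ throughout, with an absolute implied constant. Thus Equation 14 describes the cell at all times.

The restriction of $\mathbf G$ to $\mathcal N$ has norm at most $\delta$. By Lemma 3, each unmarked run therefore acts on $\mathbf m_t$ as a phase map up to $O(\nu)$. The two marked steps obey Equation 15 up to $O(\nu)$. The output has error $O(\nu)$ on this event and at most 2 otherwise, so the MSE is $O(\nu^2)$. Choosing $\nu$ in terms of $\varepsilon$ proves the claim.

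**Part (c).** Take $\mathbf W\mathbf x_t+\mathbf b=(u_t+3c_t-2,-1,\dots,-1)^\top$, and let the head output $(\mathbf h_T)_1/\alpha-2$. If $\|\mathbf h_{t-1}\|\le6\alpha$, the perturbed pre-activation is within $6\alpha+3\delta\le1/2$ of this vector.

The activation is then zero at unmarked steps. At marked steps, its only nonzero coordinate is the first, which equals $1+u_t+O(\alpha+\delta)\le3$. Hence $\|\mathbf h_t\|\le6\alpha$ by induction. Since $\beta^n\ge1-2\alpha T$ for $n\le T$, the output is $u_i+u_j+O(\delta+\alpha T)$. ■

### A.5 Proof of Theorem 4

**Lower bound in (b).** Let $F$ be the output, and put $R=\sum_t(c_t-p)(u_t-\frac12)$. The difference $y-R$ is affine in the inputs, and $R$ is orthogonal to all affine functions of them. Hence $\mathbb E[yR]=\mathbb ER^2=V$. An MSE of at most $V/4$ gives $\mathbb E[FR]\ge V/2$ by Cauchy–Schwarz.

Put $\eta_t=(c_t-p)\theta_t$, and let $\boldsymbol\rho_t$ be the derivative of $\mathbf h_t$ in $(u_1,\dots,u_T)$ along $(\eta_1,\dots,\eta_T)$. Equation 8 gives

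$$\frac V2\le\mathbb E[FR]=\frac18\,\mathbb E\sum_t\eta_t\,\partial_{u_t}F\le\frac\Lambda8\,\mathbb E\|\boldsymbol\rho_T\|.\tag{16}$$

Each $\eta_t$ has mean zero and is independent of $\boldsymbol\rho_{t-1}$. Therefore

$$\mathbb E\|\boldsymbol\rho_t\|^2\le\beta\,\mathbb E\|\boldsymbol\rho_{t-1}\|^2+\alpha\,\mathbb E\|\mathbf U\boldsymbol\rho_{t-1}+\eta_t\mathbf w\|^2\le\mathbb E\|\boldsymbol\rho_{t-1}\|^2+\alpha\|\mathbf w\|^2p(1-p).$$

Summing gives $\mathbb E\|\boldsymbol\rho_T\|^2\le12\alpha V\|\mathbf w\|^2$. Equation 16 then yields $\Gamma\ge\frac13\sqrt{\alpha k(1-p)}\ge\frac15\sqrt{\alpha k}$.

We also have $|\partial_{u_t}F|\le\Gamma$ and $\mathbb E|\eta_t|=\frac43p(1-p)$. These give $\mathbb E[FR]\le2\Gamma V$, so $\Gamma\ge1/4$.

**A three-neuron accumulator.** Let $0<s^2\le1/2$ with $s>0$, put $\bar s=\sqrt{1-s^2}$, and let $m\in\{1,2\}$. Put $\mathbf f=(\bar s,s,0)^\top$ and $\mathbf g=(-s,\bar s,0)^\top$. Let $\mathbf U$ fix $\mathbf f$ and exchange $\mathbf g$ with $\mathbf e_3=(0,0,1)^\top$. Take

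$$\mathbf h_0=3\mathbf f,\qquad\mathbf W\mathbf x_t+\mathbf b=\frac{1-u_t-mc_t-3s}{\bar s}\,\mathbf g-4\mathbf e_3.$$

Define $a_t=s(\mathbf f^\top\mathbf h_t-3)$ and $\lambda=\alpha s^2$. We show by induction that $a_t\in[0,2]$, that $\mathbf g^\top\mathbf h_t\le4$, and that the third neuron is zero.

Under these conditions at time $t-1$, the pre-activation $\mathbf z$ satisfies

$$z_3\le0,\qquad z_2=a_{t-1}+1-u_t-mc_t\in[-2,3],\qquad\bar sz_1+sz_2=\mathbf f^\top\mathbf h_{t-1}\ge3.$$

Thus $z_1\ge0$. It follows that $\mathbf g^\top\sigma(\mathbf z)\le\sqrt2+2<4$ and $\mathbf f^\top\sigma(\mathbf z)=\mathbf f^\top\mathbf h_{t-1}+s\,\sigma(-z_2)$. Hence

$$a_t=a_{t-1}+\lambda\,\sigma(u_t+mc_t-1-a_{t-1}).\tag{17}$$

This keeps $a_t$ in $[0,2]$ and completes the induction. Unmarked steps leave $a_t$ unchanged.

**Part (a).** Take $m=2$. After the first marker, $a_i=\lambda(1+u_i)\le1$. After the second,

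$$a_T/\lambda=(1-\lambda)(1+u_i)+1+u_j.$$

Run two accumulators side by side, with $s^2=1/4$ and $s^2=1/2$. Twice the value of $a_T/\lambda$ for the first, minus its value for the second, equals $2+u_i+u_j$. The resulting affine head has $\Lambda=\sqrt{18}/\alpha$, and $\|\mathbf w\|^2=10/3$. Thus $\Gamma=\sqrt{60}<8$.

**Upper bound in (b).** Take $m=1$ and $s^2=\min\{1/2,\,1/(14\alpha k)\}$, so that $\lambda\le1/(14k)$. By Equation 17,

$$Z:=y-a_T/\lambda=\sum_tc_t\min(u_t,a_{t-1}).$$

The affine head $a_T/\lambda+\mathbb EZ$ has MSE $\operatorname{Var}Z$ and gain $1/(s\bar s)\le6\max\{1,\sqrt{\alpha k}\}$.

Resample the token at position $t$. Nothing changes unless one of its two versions is marked, which has probability at most $2p$. In that case, term $t$ of $Z$ changes by at most $a_{t-1}$, which is at most $\lambda$ times the number of earlier markers. Also, $a_t$ changes by at most $\lambda$. Since Equation 17 is 1-Lipschitz in $a_{t-1}$, each later marked term changes by at most $\lambda$.

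The total change is thus at most $\lambda N_t$, where $N_t$ counts the markers at other positions. This count is independent of token $t$, and $\mathbb EN_t^2\le2k^2$. The Efron–Stein inequality gives

$$\operatorname{Var}Z\le\tfrac12\,T\cdot2p\cdot2k^2\lambda^2\le k/98\le V/4.$$

Larger widths are obtained by adding units that stay at zero.

**Part (c).** Start from zero. The first cell computes $g_t=\sigma(g'_{t-1}+u_t+c_t-1)$ and $g'_t=\sigma(g_{t-1}-1)$, so $g'_t=0$ and $g_t=c_tu_t$. The second computes $S_t=\sigma(S_{t-1}+g_t)$, and therefore $S_T=y$. ■
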